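# Online Multi-Kernel Regression on Any Feedback Graph: Near-Minimax Square-Loss Regret for Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multi-kernel learning with graph-structured feedback, a bipartite graph links $J$ selective nodes to $N$ kernels. In each round, only the kernels linked to one selective node may be evaluated. This paper determines how the graph controls the regret over long horizons. We consider the square loss, bounded labels, an oblivious adversary, a fixed known graph and arbitrary bounded kernels, and we compete with the unit balls of all $N$ reproducing kernel Hilbert spaces. Let $\alpha$ be the largest number of kernels no two of which share a selective node. We give an algorithm with expected regret $\tilde O(\sqrt{\alpha T}+J^{4/7}T^{3/7})$ over $T$ rounds. On every graph, some shift-invariant dictionary forces regret $\Omega(\sqrt{\alpha T})$ when $T\ge\alpha$. The minimax regret is therefore $\sqrt{\alpha T}$, up to logarithms of $JNT$, once $T\ge J^8/\alpha^7$. The algorithm estimates how well a kernel could have done, more accurately than it could learn that kernel, and trains only $O(\alpha)$ kernels intensively at a time, in expectation.

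## 1. Introduction

Online multi-kernel learning (MKL) predicts a stream of labels using a dictionary of $N$ kernels. If every kernel is evaluated in every round, regret of order $\sqrt T$ is attainable up to logarithms (Shen et al., 2019; Rokhlin & Gurtovaya, 2025). To avoid evaluating them all, Ghari & Shen (2020) attach kernels to selective nodes of a bipartite graph, choose one selective node per round, and combine its kernels. They regenerate the graph over time and prove regret $O(T^{5/6})$ for convex losses. Their work raises two questions. What regret does a given graph permit? Which graph should be used?

A natural guess is $\sqrt{rT}$, where $r$ selective nodes are needed to cover the dictionary. Each kernel must be trained from the rounds in which it is evaluated. A kernel trained on a fraction $1/r$ of the data can lag behind its best function by $\sqrt{rT}$. Known results have this form. With one kernel per round, Li & Liao (2022) obtain $\tilde O(\sqrt{NT})$. With $M$ self-learning experts trained per round, each having square-root regret, Latypov et al. (2025) obtain $\tilde O(\sqrt{NT/M})$ and a matching lower bound in their stochastic model.

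For kernel regression over long horizons, this guess is wrong. Both the cost of finding the best kernel and the cost of training it are governed by the number $\alpha\le r$ of kernels that can be kept pairwise apart. For the square loss with bounded labels, bounded kernels, unit-norm comparators and an oblivious adversary, the contributions are as follows.

**c1)** On every fixed graph, we obtain expected regret $\tilde O(\sqrt{\alpha T}+J^{4/7}T^{3/7})$. No eigenvalue decay, smoothness or bound on the dimension is assumed.

**c2)** On every fixed graph, we prove a lower bound $\Omega(\sqrt{\alpha T})$ for $T\ge\alpha$. It matches c1) up to logarithms when $T\ge J^8/\alpha^7$.

**c3)** For $2\le M\le N$, $J\ge 4N/M$ and $T\ge J^8$, the best graph with at most $J$ selective nodes of degree at most $M$ has minimax regret $\tilde\Theta(\sqrt T\max\{1,N/(M\sqrt J)\})$.

## 2. Preliminaries

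Kernel $\kappa_n$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_n$ and feature map $\phi_n$, so that $f(x)=\langle f,\phi_n(x)\rangle$. Random feature maps are a special case. Selective node $j$ is linked to a nonempty set $\mathcal S_j\subseteq\{1,\dots,N\}$, and every kernel belongs to some $\mathcal S_j$.

In round $t$, the learner chooses a node $j_t$ and gains access to $\phi_n(x_t)$ for $n\in\mathcal S_{j_t}$. It then predicts $\hat y_t$ and observes $y_t$. It has no other access to $x_t$. Our algorithm only needs the values $\kappa_n(x_s,x_t)$ for pairs of rounds in which $n$ was selected.

Write $\ell_t(f)=(f(x_t)-y_t)^2$. For a set of rounds $I$, define
$$V_n(I)=\min_{\|f\|_{\mathcal H_n}\le1}\sum_{t\in I}\ell_t(f),\qquad V_n(t)=V_n(\{1,\dots,t\}).$$
For disjoint sets, $V_n(I\cup I')\ge V_n(I)+V_n(I')$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-V^*,\qquad V^*=\min_nV_n(T).$$

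Two distinct kernels are *neighbors* if some $\mathcal S_j$ contains both. Let $\alpha$ be the independence number of this relation, so $\alpha\le J$. For example, if the $\mathcal S_j$ are the lines of a projective plane, then $\alpha=1$, although about $\sqrt N$ lines are needed to cover the dictionary.

Let $V_{nn'}$ be defined like $V_n$ for the feature map $(\phi_n,\phi_{n'})/\sqrt2$. Its unit ball contains the midpoint $(f+f')/2$ of any two functions in the unit balls of $\mathcal H_n$ and $\mathcal H_{n'}$. Also $V_{nn}=V_n$.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and
$$L=\ln(3JNT),\quad \delta=(JL/T)^{1/7},\quad p=\delta/J,\quad \Delta=\delta^3T,\quad \lambda=\delta^4T .$$
Thus $\Delta=\sqrt{TL/p}$ and $L/p=\delta^2\lambda$. With sampling rate $p$, a kernel can be learned to accuracy $O(\Delta)$. We will compare good neighboring kernels to the finer accuracy $O(\lambda)$.

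## 3. Online MKL on a Fixed Graph

### 3.1. Training and Combining Arms

The basic subroutine, called a *master*, manages $K$ arms divided into groups. A *kernel arm* has a feature map of norm at most one and an iterate $f_{t,k}$ in the unit ball. An *external arm* is handed a prediction in $[-1,1]$. Let $\ell_{t,k}$ be the square loss of arm $k$. In each round, a nonempty set of arms is *awake*.

**Algorithm 1 (master with parameters $q,\eta$).** Start with weights $w_k=1/K$ and zero iterates. In round $t$:

1. Normalize the awake weights to a distribution $\pi_t$, and let $P_t(g)$ be the mass of group $g$. Draw $g_t\sim P_t$. *Propose* the $\pi_t$-weighted average of the predictions in $g_t$.
2. Receive a Bernoulli($q$) variable $\chi_t$ and set $Y_t=\chi_t/(qP_t(g_t)+8\eta)$. Set $u_{t,k}=Y_t$ for awake $k\in g_t$, and $u_{t,k}=0$ otherwise. Put $z_{t,k}=u_{t,k}\ell_{t,k}-8\eta u_{t,k}^2$.
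3. For each kernel arm, let $f_{t+1,k}$ be the projection of $f_{t,k}-\eta u_{t,k}\nabla\ell_t(f_{t,k})$ onto the unit ball.
4. Multiply the awake weights by $e^{-\eta z_{t,k}}$ and rescale them to preserve their total. Then replace every $w_k$ by $(1-1/T)w_k+1/(KT)$.

Drawing a group needs no features, and neither does the update when $\chi_t=0$.

### 3.2. Estimating the Best Loss of a Kernel

For each node $j$, the algorithm will collect three independent samples of the rounds. Their indicators $\chi_s^0,\chi_s^1,\chi_s^2$ are independent Bernoulli($p$) variables. Fix $n\in\mathcal S_j$ and a time $t$. Write $\phi_s=\phi_n(x_s)$, and let sums run over $s\le t$.

Put $\hat F^i(f)=\sum_s(\chi^i_s/p)\ell_s(f)$. Let $f_0$ be the minimum-norm minimizer of $\hat F^0$ on the unit ball. The *coarse estimate* of $V_n(t)$ is $\bar V_{j,n}(t)=\hat F^0(f_0)$.

To refine it, we estimate the duality gap of $f_0$. Let $r_s=f_0(x_s)-y_s$. For $\mu$ in the grid $\mathcal M=\{\lambda,2\lambda,\dots,(\lfloor T/\lambda\rfloor+1)\lambda\}$, set
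$$\hat\Sigma=\sum_s\frac{\chi_s^0}{p}\phi_s\otimes\phi_s,\qquad \hat g^i_\mu=\mu f_0+\sum_s\frac{\chi_s^i}{p}r_s\phi_s,$$
$$\hat G_\mu=\mu(1-\|f_0\|^2)+\langle\hat g^1_\mu,(\hat\Sigma+\mu)^{-1}\hat g^2_\mu\rangle .$$
The *fine estimate* is $\hat V_{j,n}(t)=\hat F^1(f_0)-\min_{\mu\in\mathcal M}\hat G_\mu$.

Fix a node $j(n)$ containing each kernel $n$, and write $\bar V_n=\bar V_{j(n),n}$. For each unordered pair of neighbors, fix a common node $j$ and put $\hat D_{nn'}=\hat V_{j,n}-\hat V_{j,n'}$, with $\hat D_{nn'}(0)=0$. Note that $\hat D_{nn'}=-\hat D_{n'n}$.

### 3.3. Kernel Selection

The algorithm runs the following masters.

- The **coarse master** has one group per node $j$, with an arm $(\phi_n,\phi_{n'})/\sqrt2$ for all $n,n'\in\mathcal S_j$. All arms are awake, $q=\delta$ and $\eta=L/\Delta$.
- **Probe master $j$** has one group, consisting of the kernels in $\mathcal S_j$. All arms are awake, $q=3p$ and $\eta=L/\Delta$.
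- The **fine master** has one arm per kernel, and an external arm equal to the coarse proposal. Its groups are singletons, $q=1-4\delta$ and $\eta=L/\sqrt{\alpha T}$.

Let $a_t$ be the loss of the coarse proposal. Set
$$\Delta_1=C_1\Delta,\qquad \theta=C_0\sqrt{\alpha T},\qquad \Theta=\theta+4+C_2\lambda,$$
where the absolute constants $C_0,C_1,C_2$ are fixed in the analysis.

**Algorithm 2.** Draw independent standard exponential variables $\xi_1,\dots,\xi_N$. Initially all kernels are *alive*. In round $t$:

1. An alive kernel $n$ is *hot* if every alive neighbor $n'$ satisfies
$$\hat D_{nn'}(t-1)-\Theta(\xi_n-\xi_{n'})\le2\Theta .$$
The fine master's awake arms are the hot kernels and the external arm.
2. The coarse master draws its group, and then the other masters draw theirs.
3. Independently, declare the round *coarse* with probability $\delta$, *probe $j$* with probability $3p$ for each $j$, and *fine* otherwise. The corresponding master gets $\chi_t=1$, and all others get $\chi_t=0$. Select a node that supports this master's proposal, and predict that proposal.
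4. There is one exception. If the round is probe $j$ and $\mathcal S_j$ has no alive kernel, play the coarse proposal instead and train nothing.
5. Let $\hat A(t)$ be $1/\delta$ times the sum of $a_s$ over coarse rounds $s\le t$. Permanently remove every alive $n$ with $\bar V_n(t)>\hat A(t)+3\Delta_1$.

The three samples for node $j$ are drawn from its probe rounds. In such a round, assign each nonzero pattern $v\in\{0,1\}^3$ with probability $p^{|v|}(1-p)^{3-|v|}/(3p)$, and the zero pattern otherwise. Unconditionally, this gives three independent Bernoulli($p$) indicators. Since removal is permanent, all estimates used by the algorithm are available.

If $\delta$ exceeds a small absolute constant $\delta_0\le1/8$, or if $L/\sqrt{\alpha T}>1/8$, the algorithm simply predicts zero.

**Computational Complexity.** The resource controlled here is the set of kernels evaluated in each round. The algorithm stores examples and works with their Gram matrices. We do not claim the small per-round running time of random feature methods.

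**Comparison with Online Expert Learning.** Independence numbers are familiar from feedback graphs (Mannor & Shamir, 2011; Alon et al., 2017), but side observations do not explain our result. If all $M$-subsets are allowed and $M\ge2$, then $\alpha=1$, whereas linear losses force regret of order $\sqrt{NT/M}$ (Seldin et al., 2014). Saad & Blanchard (2023) showed that averaging two experts removes this cost for exp-concave losses. Their experts need no training, and every subset of a given size is allowed. We use their midpoint idea to show that surviving neighbors make similar predictions.

**Comparison with Model Selection.** Algorithm 1 combines gradient descent (Zinkevich, 2003), implicit exploration (Neu, 2015), fixed share (Herbster & Warmuth, 1998) and sleeping experts (Freund et al., 1997), in the spirit of Agarwal et al. (2017). Run alone on $r$ covering nodes, it gives the baseline $O(\sqrt{rTL})$. Kong & Valiant (2018) showed that the best linear loss can be estimated before it can be attained, and Foster et al. (2019) used this for model selection with stochastic contexts. Section 3.2 develops an estimator of this kind for arbitrary sequences and norm constraints. Small pools of experts with interval guarantees appear in Peng & Rubinstein (2023), and exponential perturbations in Kalai & Vempala (2005).

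## 4. Regret Analysis

The results use the following conditions.

**(a1)** The loss is the square loss, $|y_t|\le1$, and the sequence $(x_t,y_t)$ is fixed in advance.

**(a2)** Every kernel satisfies $\kappa_n(x,x)\le1$.

**(a3)** The graph is fixed, and the learner knows it and $T$.

All losses of arms, proposals and comparators then lie in $[0,4]$. Proofs are in the appendices.

The first lemma controls a master on every interval. For an external arm, $V_k(I)$ means its own loss on $I$.

**Lemma 1.** *Assume (a1) and (a2). Run Algorithm 1 with $T\ge2$, $K\le2JN^2$ and $0<\eta\le q/4$. Suppose that awake sets and external predictions are determined before $g_t$ is drawn, and that $\chi_t$ is independent of $g_t$ and all earlier randomness. Let $h_t$ be the loss of the proposal, and $K_t$ the number of groups with an awake arm. Put*
$$\epsilon(I)=C_0\Big(\frac L\eta+\frac\eta q\sum_{t\in I}K_t\Big).$$
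*For an absolute constant $C_0$, with probability at least $1-e^{-2L}$, every interval $I$ and every arm $k$ awake throughout $I$ satisfy*
$$\Big|\sum_{t\in I}(\chi_t/q-1)h_t\Big|\le\epsilon(I),\qquad \sum_{t\in I}h_t\le V_k(I)+\epsilon(I).$$

The second lemma shows that two neighbors can be compared accurately unless their midpoint is much better than their average.

**Lemma 2.** *Assume (a1), (a2) and $\delta\le\delta_0$. With probability at least $1-e^{-2L}$, for all $t$, $j$ and $n,n'\in\mathcal S_j$,*
$$|\bar V_{j,n}(t)-V_n(t)|\le C\Delta,$$
$$\big|\hat V_{j,n}(t)-\hat V_{j,n'}(t)-V_n(t)+V_{n'}(t)\big|\le C\big(\lambda+\delta\sqrt{\lambda\Gamma}\big),$$
*where $\Gamma=V_n(t)+V_{n'}(t)-2V_{nn'}(t)\ge0$.*

**Theorem 3.** *Under (a1)–(a3), for every graph, dictionary and horizon, Algorithm 2 satisfies*
$$R_T\le C\big(L\sqrt{\alpha T}+L^2J^{4/7}T^{3/7}\big).$$

**Theorem 4.** *For every graph and every $T\ge\alpha$, there is a dictionary of shift-invariant kernels satisfying (a2) such that every learner has $R_T\ge\sqrt{\alpha T}/30$ on some sequence satisfying (a1).*

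If $T\ge J^8/\alpha^7$, then $T\ge\alpha$ and $J^{4/7}T^{3/7}\le\sqrt{\alpha T}$. The minimax regret, with the worst case taken over dictionaries and sequences, then lies between $\sqrt{\alpha T}/30$ and $CL^2\sqrt{\alpha T}$.

For the projective plane with $T=N^8$, the regret is $\tilde O(\sqrt T)$, while the baseline gives $\tilde O(N^{1/4}\sqrt T)$. Because $L$ contains $\ln T$, such polynomial gains concern horizons that are long but not exponential in $N$.

Theorem 3 also covers kernel combinations. A convex combination of kernels satisfies (a2), and it can be evaluated whenever its support is selected. Any finite list of combinations supported on selective nodes can therefore serve as the dictionary, with $N$ and $\alpha$ computed for that list.

## 5. Graph Design

We now choose the graph, subject to at most $J$ selective nodes of degree at most $M$.

**Corollary 5.** *Assume (a1)–(a3), $2\le M\le N$, $J\ge4N/M$ and $T\ge J^8$. Up to a factor $CL^2$, the smallest minimax regret over such graphs is*
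$$\sqrt T\,\max\Big\{1,\frac{N}{M\sqrt J}\Big\}.$$

*Proof.* Any such graph has $e\le JM(M-1)/2$ pairs of neighbors, and $N\le JM$. Turán's bound gives
$$\alpha\ge\frac{N^2}{N+2e}\ge\frac{N^2}{JM^2}.$$
Since $\alpha\ge 1$, Theorem 4 gives the lower bound.

For the upper bound, split the kernels into $g=\lceil N/\lfloor M/2\rfloor\rceil\le4N/M$ cells of size at most $\lfloor M/2\rfloor$. Put $s=\lfloor J/g\rfloor\ge1$, and divide the cells into $\lceil g/s\rceil$ teams of at most $s$ cells. Create a node for every pair of cells in the same team, allowing equal cells. This uses at most $gs\le J$ nodes. All kernels in a team are neighbors, so
$$\alpha\le\lceil g/s\rceil\le\lceil 32N^2/(JM^2)\rceil.$$
Apply Theorem 3. ∎

Thus a fixed graph with $J=\lceil32N^2/M^2\rceil$ nodes attains $\tilde O(\sqrt T)$ for $T\ge J^8$. Appendix D shows that regret $\sqrt T$ is unavoidable even when all kernels are evaluated. In this regime, refining the graph online can improve the worst-case regret by logarithmic factors at most.

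## 6. Conclusion

For square-loss regression with bounded kernels and an oblivious adversary, the minimax regret on a fixed graph is $\tilde\Theta(\sqrt{\alpha T})$ once $T\ge J^8/\alpha^7$. What matters is which pairs of kernels can be evaluated together. We do not claim that the term $J^{4/7}T^{3/7}$ or the logarithmic factors are optimal. The exact rate for shorter horizons is not determined here.

## A. Proof of Lemma 1

If $X_t\le1$ is adapted, then $e^x\le1+x+x^2$ for $x\le1$ and Markov's inequality give
$$\sum_{t\in I}X_t\le\sum_{t\in I}\mathbb E_t[X_t+X_t^2]+v\tag{1}$$
with probability at least $1-e^{-v}$. Here $\mathbb E_t$ conditions on the past. We take $v=CL$ and a union bound over all intervals and arms. Sums below run over $I$.

**Concentration.** First take $X_t=\pm\eta(\chi_t/q-1)h_t$. It has mean zero, absolute value at most one, and second moment at most $16\eta^2/q$. Since $K_t\ge1$, (1) proves the first claim of the lemma.

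Next take $X_t=8\eta Y_t\in[0,1]$. Since $\mathbb E_tY_t\le K_t$,
$$\sum Y_t\le2\sum K_t+CL/\eta.\tag{2}$$

Finally, let $c_t\in[0,4]$ be the loss of a fixed minimizer defining $V_k(I)$, or the loss of $k$ if it is external. Take $X_t=2\eta u_{t,k}c_t\in[0,1]$. If $k$ is asleep, then $X_t=0$. Otherwise let $\omega$ be $q$ times the probability of its group. Then
$$\mathbb E_t[X_t+X_t^2]\le2\eta c_t\Big(\frac{\omega}{\omega+8\eta}+\frac{8\eta}{\omega+8\eta}\Big)=2\eta c_t.$$
Hence
$$\sum u_{t,k}c_t\le V_k(I)+CL/\eta.\tag{3}$$

**Training.** Gradients have norm at most $4$, and the unit ball has diameter $2$. The projected gradient inequality gives
$$\sum u_{t,k}(\ell_{t,k}-c_t)\le2/\eta+8\eta\sum u_{t,k}^2.$$
This is trivially true for an external arm. With (3), we get
$$\sum z_{t,k}\le V_k(I)+CL/\eta.\tag{4}$$

**Weights.** We have $|z_{t,k}|\le4u_{t,k}\le1/(2\eta)$, and all weights lie in $[1/(KT),1]$. In each round where $k$ is awake, $\ln w_k$ increases by at least
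$$-\eta z_{t,k}+\eta\langle\pi_t,z_t\rangle-\eta^2\langle\pi_t,z_t^2\rangle+\ln(1-1/T).$$
Summing gives
$$\sum\langle\pi_t,z_t\rangle\le\sum z_{t,k}+CL/\eta+\eta\sum\langle\pi_t,z_t^2\rangle.\tag{5}$$

Let $\bar\ell_t$ be the weighted average loss in $g_t$. By convexity, $h_t\le\bar\ell_t$. Since $qP_t(g_t)Y_t=\chi_t-8\eta Y_t\in[0,1]$,
$$q\langle\pi_t,z_t\rangle=(\chi_t-8\eta Y_t)(\bar\ell_t-8\eta Y_t)\ge\chi_th_t-40\eta Y_t,$$
and $q\langle\pi_t,z_t^2\rangle\le16Y_t$. Combining these with (4) and (5),
$$\sum\chi_th_t/q\le V_k(I)+CL/\eta+(56\eta/q)\sum Y_t.$$
Now apply (2), the inequality $1/q\le1/\eta$, and the first claim. ∎

## B. Proof of Lemma 2

We use the matrix Bernstein inequality (Tropp, 2012). Let $X_s$ be independent centered symmetric $d\times d$ matrices with $\|X_s\|\le b$ and $\|\sum\mathbb EX_s^2\|\le\sigma^2$. Then
$$\Big\|\sum X_s\Big\|\le\sigma\sqrt{2v}+2bv/3$$
with probability at least $1-2de^{-v}$. We work in the span of the features, which has dimension at most $T$. Taking $v=CL$ permits a union bound over all times, nodes, pairs of kernels and grid points.

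For fixed scalars $\beta_s$, the identity $L/p=\delta^2\lambda$ gives
$$\Big|\sum_s(\chi_s^i/p-1)\beta_s\Big|\le C\big(\delta\sqrt\lambda\,\|\beta\|_2+\delta^2\lambda\|\beta\|_\infty\big).\tag{6}$$

Fix $t,j,n$, and write $F=\sum_{s\le t}\ell_s$ and $V=V_n(t)$.

**The coarse estimate.** Let $\psi_s=(\phi_s,y_s)$. Bernstein's inequality with $b=2/p$ and $\sigma^2=4T/p$ gives
$$\Big\|\sum_s(\chi^i_s/p-1)\psi_s\otimes\psi_s\Big\|\le C\Delta,\qquad i=0,1.\tag{7}$$
Since $\ell_s(f)=\langle(f,-1),\psi_s\rangle^2$, we have $|\hat F^0-F|\le C\Delta$ throughout the unit ball. This proves the first claim, and also
$$0\le F(f_0)-V\le C\Delta.\tag{8}$$

**Duality.** Put $\Sigma=\sum_s\phi_s\otimes\phi_s$ and $g_\mu=\mu f_0+\sum_sr_s\phi_s$. Define
$$G_\mu=\mu(1-\|f_0\|^2)+\langle g_\mu,(\Sigma+\mu)^{-1}g_\mu\rangle .$$
Both terms are nonnegative. Completing the square shows that, for $\mu>0$, the dual function is
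$$d(\mu):=\min_f\{F(f)+\mu(\|f\|^2-1)\}=F(f_0)-G_\mu.$$
By strong duality, $d\le V$ and $d(\mu_*)=V$ for some $\mu_*\ge0$. Testing $f=0$ shows that $\mu_*\le T$. Also $d(\mu)\ge V-(\mu-\mu_*)$ for $\mu\ge\mu_*$. Rounding $\mu_*$ up to the grid yields
$$F(f_0)-V\le\min_{\mu\in\mathcal M}G_\mu\le F(f_0)-V+\lambda.\tag{9}$$

**Estimating the gap.** Fix $\mu\in\mathcal M$. Bernstein's inequality with $b=\sigma^2=1/(p\lambda)$ gives
$$\|(\Sigma+\mu)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\mu)^{-1/2}\|\le C\delta\le1/2,$$
provided $\delta_0$ is small. Condition on sample $0$. Let $W=(\hat\Sigma+\mu)^{-1}$ and $\|v\|_W^2=\langle v,Wv\rangle$. Then
$$\big|\|g_\mu\|_W^2-\langle g_\mu,(\Sigma+\mu)^{-1}g_\mu\rangle\big|\le C\delta G_\mu,$$
$$\|g_\mu\|_W^2\le2G_\mu,\qquad W\Sigma W\preceq2W,\qquad\|W\|\le1/\lambda.$$

Let $e_i=\hat g_\mu^i-g_\mu$. For a vector $v$ independent of sample $i$, apply (6) to $\beta_s=r_s\langle\phi_s,Wv\rangle$. Since $|r_s|\le2$, we have $\|\beta\|_2^2\le8\|v\|_W^2$ and $\|\beta\|_\infty\le2\|v\|_W/\sqrt\lambda$. Therefore
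$$|\langle e_i,Wv\rangle|\le C\delta\sqrt\lambda\,\|v\|_W.\tag{10}$$
Applying the operator in (7) to $(f_0,-1)$ gives $\|e_1\|\le C\Delta$, so $\|e_1\|_W\le C\Delta/\sqrt\lambda$. Now expand
$$\langle\hat g^1_\mu,W\hat g^2_\mu\rangle=\|g_\mu\|_W^2+\langle e_1,Wg_\mu\rangle+\langle e_2,W\hat g^1_\mu\rangle.$$
Use (10) for the last two terms, conditioning also on sample $1$ for the last. Since $\lambda\le\Delta$,
$$|\hat G_\mu-G_\mu|\le C\delta\big(G_\mu+\sqrt{\lambda G_\mu}+\Delta\big)\le C\delta(G_\mu+\Delta).$$
For small $\delta_0$, the factor $C\delta$ is below one. By (8) and (9), the minima of $\hat G_\mu$ and $G_\mu$ over the grid then differ by at most $C\delta\Delta=C\lambda$. Using (9) again,
$$\Big|\hat V_{j,n}(t)-V_n(t)-\sum_s(\chi_s^1/p-1)r_s^2\Big|\le C\lambda.\tag{11}$$

**Differences.** Let $r_s'$ be the residuals for $n'$, obtained from the same sample $0$. The midpoint of the two fitted functions has loss at least $V_{nn'}(t)$. Hence (8) gives
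$$\sum_s(r_s-r_s')^2=2\sum_s(r_s^2+r_s'^2)-4\sum_s\Big(\frac{r_s+r_s'}2\Big)^2\le2\Gamma+C\Delta.$$
Apply (6) to $\beta_s=r_s^2-r_s'^2$, which satisfies $|\beta_s|\le4\min\{1,|r_s-r_s'|\}$. The deviation is at most $C\delta\sqrt{\lambda(\Gamma+\Delta)}+C\lambda$. Since $\delta\sqrt{\lambda\Delta}\le\lambda$, subtracting the two instances of (11) proves the second claim. Finally, $\Gamma\ge0$ follows by convexity, applied to the midpoint of the two exact minimizers. ∎

## C. Proof of Theorem 3

If the algorithm predicts zero, its regret is at most $T$, and the claimed bound exceeds this for large $C$. Assume it does not.

For the analysis, let each probe master and each estimator continue on its designated rounds even after its node has lost all alive kernels. This does not affect any quantity that the algorithm uses.

Every master satisfies $\eta\le q/4$. With probability at least $1-1/T$, Lemma 2 holds and Lemma 1 holds for all $J+2$ masters. Steps 1–3 take place on this event.

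Let $A(t)$, $A_j(t)$ and $B(t)$ be the cumulative losses of the proposals of the coarse master, probe master $j$ and the fine master. These sums include rounds in which the proposal was not played.

For the coarse and probe masters, $\epsilon(I)\le2C_0\Delta$. Choose $C_1$ so that $\Delta_1$ bounds these errors and the first error in Lemma 2. In particular, $|\hat A(t)-A(t)|\le\Delta_1$. For the fine master and $I=\{s+1,\dots,t\}$,
$$\epsilon(I)\le\theta+S(t)-S(s),\qquad S(t):=\frac{2C_0L}{\sqrt{\alpha T}}\sum_{i\le t}K_i .$$

**Step 1: removal is safe.** If $n$ is removed after round $t$, then $V_n(t)\ge A(t)+\Delta_1$. The coarse master's interval guarantee shows that $n$ cannot catch up:
$$V_n(T)\ge V_n(t)+V_n(\{t+1,\dots,T\})\ge A(T).\tag{12}$$
If $n$ is alive after round $t$, then
$$V_n(t)\le A(t)+5\Delta_1.\tag{13}$$
The coarse master also satisfies $A(t)\le V_{nn'}(t)+\Delta_1$ for all neighbors $n,n'$. Alive neighbors therefore have $\Gamma\le12\Delta_1$. Lemma 2 gives
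$$|\hat D_{nn'}(t)-V_n(t)+V_{n'}(t)|\le C_2\lambda\le\Theta\tag{14}$$
for an absolute constant $C_2$.

**Step 2: the fine master competes with every alive kernel.** Put $Z_n(t)=V_n(t)-\Theta\xi_n$ and $\xi^*=\max_n\xi_n$. We show by induction on $t$ that every $n$ alive after round $t$ satisfies
$$B(t)\le Z_n(t)+\Theta\xi^*+\theta+S(t).\tag{15}$$
This holds at $t=0$. If $n$ was hot in all rounds $1,\dots,t$, it follows directly from Lemma 1.

Otherwise, let $s+1\le t$ be the last round in which $n$ was not hot. By (14), some neighbor $n'$ alive after round $s$ has $Z_{n'}(s)\le Z_n(s)-\Theta$. The induction hypothesis for $n'$ gives
$$B(s)\le Z_n(s)-\Theta+\Theta\xi^*+\theta+S(s).$$
Round $s+1$ costs at most $4$. Kernel $n$ is hot throughout $I=\{s+2,\dots,t\}$, so Lemma 1 gives
$$B(t)-B(s)\le4+V_n(I)+\theta+S(t)-S(s).$$
Add the last two inequalities. Since $Z_n(s)+V_n(I)\le Z_n(t)$ and $\Theta\ge\theta+4$, we obtain (15). In words, the deficit that $n$ had when it was last inactive pays for training it afresh.

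If a best kernel survives, apply (15) to it. If it is removed, use (12) and Lemma 1 for the external arm. In both cases,
$$B(T)\le V^*+\Theta\xi^*+\theta+S(T).\tag{16}$$

**Step 3: coarse and probe rounds are cheap.** Lemma 1 gives $A(T)\le V^*+\Delta_1$. Let $\tau_j$ be the last round at whose start $\mathcal S_j$ contains an alive kernel, and let $n$ be such a kernel. By Lemma 1 and (13),
$$A_j(\tau_j)\le V_n(\tau_j-1)+4+\Delta_1\le A(\tau_j)+6\Delta_1+4.$$
Consequently,
$$A_j(\tau_j)+A(T)-A(\tau_j)\le V^*+7\Delta_1+4.\tag{17}$$

**Step 4: few kernels are hot.** This step does not use the high-probability event. The alive sets and the estimates $\hat D$ depend only on the round types, the sample indicators and the coarse master's draws. They are therefore independent of $\xi$. Condition on them, and fix a round.

For an alive kernel $n$, let
$$\nu_n=\max_{n'}\{\hat D_{nn'}/\Theta+\xi_{n'}\},$$
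where the maximum runs over alive neighbors and equals $-\infty$ if there are none. Then $n$ is hot exactly when $\xi_n\ge\nu_n-2$. Since $\nu_n$ does not depend on $\xi_n$, the exponential law gives
$$\Pr(\xi_n\ge\nu_n-2)\le e^2\Pr(\xi_n>\nu_n).$$
Because $\hat D$ is antisymmetric, two neighbors cannot both satisfy $\xi_n>\nu_n$. At most $\alpha$ kernels satisfy it. Hence $\mathbb EK_t\le1+e^2\alpha$, and
$$\mathbb ES(T)\le CL\sqrt{\alpha T}.$$

**Step 5: total loss.** The type of round $t$ is independent of that round's proposals and of the event $\{t\le\tau_j\}$. The expected total loss therefore equals
$$\delta\,\mathbb EA(T)+3p\sum_j\mathbb E\big[A_j(\tau_j)+A(T)-A(\tau_j)\big]+(1-4\delta)\,\mathbb EB(T).$$
The coefficients sum to one, and the failure event contributes at most $4$. Use (16), (17), Step 4 and $\mathbb E\xi^*\le1+\ln N$ to obtain
$$R_T\le C\big(\delta\Delta+L\Theta+L\sqrt{\alpha T}\big)\le CL\big(\lambda+\sqrt{\alpha T}\big).$$
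Since $\lambda=(JL)^{4/7}T^{3/7}$, the theorem follows. ∎

## D. Proof of Theorem 4

Let $x\in\mathbb R^N$ and $\kappa_n(x,x')=(1-|x(n)-x'(n)|)_+$. These kernels are positive semidefinite and shift-invariant. The feature $\phi_n(x)$ depends only on $x(n)$, and distinct integer values give orthonormal features. We let the learner see the selected coordinates themselves. Labels are independent uniform signs. It suffices to bound the average regret over random sequences.

**The case $\alpha=1$.** Take $x_t=(t,\dots,t)$. Any learner has expected loss at least $T$, even if it evaluates all kernels. The unit-norm function $T^{-1/2}\sum_ty_t\phi_1(x_t)$ has loss $(\sqrt T-1)^2$. The regret is at least $2\sqrt T-1\ge\sqrt T$.

**The case $\alpha\ge2$.** We adapt the argument of Auer et al. (2002). Let $\mathcal I$ consist of $\alpha$ kernels no two of which are neighbors, and put $\varepsilon=\sqrt{\alpha/T}/20\le1/20$. Coordinates outside $\mathcal I$ are zero.

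Under the law $\mathbb P_0$, each coordinate in $\mathcal I$ independently equals $y_t$ with probability $3/4$, and equals $-y_t$ otherwise. Under $\mathbb P_n$, this probability is raised to $3/4+\varepsilon$ for coordinate $n$.

Let $T_n$ count the rounds in which $n$ is selected. Each node contains at most one member of $\mathcal I$, so $\sum_{n\in\mathcal I}T_n\le T$. By the chain rule, the relative entropy between the laws of the learner's observations under $\mathbb P_0$ and $\mathbb P_n$ is at most
$$\frac{\varepsilon^2\,\mathbb E_0T_n}{(3/4+\varepsilon)(1/4-\varepsilon)}\le6.25\,\varepsilon^2\,\mathbb E_0T_n.$$
Pinsker's and Jensen's inequalities give
$$\frac1\alpha\sum_{n\in\mathcal I}\mathbb E_nT_n\le\frac T\alpha+T\sqrt{3.125\,\varepsilon^2T/\alpha}\le0.6\,T.$$

The space $\mathcal H_n$ contains a function of squared norm $1/2$ that equals $x(n)/2$ when $x(n)=\pm1$. Under $\mathbb P_n$, its expected loss per round is $3/4-2\varepsilon$. The learner's expected loss is at least the conditional variance of $y_t$. This is $3/4-2\varepsilon-4\varepsilon^2$ when $n$ is selected, and at least $3/4$ otherwise. Averaged over $n\in\mathcal I$, the regret is therefore at least
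$$2\varepsilon T-(2\varepsilon+4\varepsilon^2)(0.6\,T)\ge0.68\,\varepsilon T\ge\sqrt{\alpha T}/30.\qquad∎$$
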